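# The Number of Deep Vacua in the Kernel Learning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel learning minimizes the optimal value $\mathcal J(\Sigma;\lambda)$ of kernel ridge regression over the inner product $\Sigma$ on the input space $\mathbb R^d$. Li and Ruan showed that this landscape can have several significant local minima, or vacua. We ask how many it can have when nothing is assumed about the data beyond $\mathbb E|Y|^2<\infty$.

For the Gaussian kernel, we count vacua separated by energy barriers of fixed relative height. In dimension one their number is bounded independently of the data and of the ridge parameter $\lambda$. In dimension $d\ge2$ the maximal number lies between $c\lambda^{1-d}$ and $C\lambda^{1-d}\log(1/\lambda)$. For scale detectors whose gap exceeds half the range of $\mathcal J$, the order is exactly $\lambda^{1-d}$. The examples attaining this order come from congruence subgroups of $SL_d(\mathbb Z)$.

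## 1 Introduction

### 1.1 Kernel learning problem

Kernel ridge regression fits a response $Y$ by a function of an input $X\in V=\mathbb R^d$, at a price measured in a reproducing kernel Hilbert space (RKHS). In the kernel learning problem of Li and Ruan [LR], the geometry of $V$ is optimized as well.

Let $Sym^2_+\subset Sym^2_{\ge0}$ denote the positive definite and positive semi-definite forms on $V$. For $\Sigma\in Sym^2_{\geq 0}$, let $(\mathcal H_\Sigma,\|\cdot\|_\Sigma)$ be the RKHS of the Gaussian kernel $K_\Sigma(x-x')=\exp(-|x-x'|_\Sigma^2)$, and set
$$
\mathcal J(\Sigma)=\mathcal J(\Sigma;\lambda)=\min_{F\in\mathcal H_\Sigma}\ \tfrac12\mathbb E|Y-F(X)|^2+\tfrac\lambda2\|F\|_\Sigma^2 .
$$
This function is continuous on $Sym^2_{\ge0}$ [LR, Lemma 4.5]. Its local minimizers are called *vacua*. Throughout, $0<\lambda\le1$ and we normalize $\mathbb E|Y|^2=1$, so that $0\le\mathcal J\le\frac12$.

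### 1.2 Deep vacua and scale detectors

Shallow vacua are excluded in [LR, Definition 7.2] as follows. Put
$$\mathcal N(\Sigma,\Lambda)=\{\Sigma':\Lambda^{-1}\Sigma\le\Sigma'\le\Lambda\Sigma\}.$$
Then $\Sigma\in Sym^2_+$ is an *$(\epsilon,\Lambda)$-scale detector* if it minimizes $\mathcal J$ on $\mathcal N(\Sigma,\Lambda)$, and $\mathcal J\ge\mathcal J(\Sigma)+\epsilon$ on the boundary of this set. We call two detectors $\Sigma,\Sigma'$ *inequivalent* if $\Sigma'\notin\mathcal N(\Sigma,\Lambda)$, which is a symmetric condition.

We also want to count wells that are unbounded or that touch the degenerate forms.

**Definition 1.1.** A subset of $Sym^2_{\ge0}$ is *$\epsilon$-separated* if every continuous path in $Sym^2_{\geq0}$ joining two distinct members $\Sigma,\Sigma'$ contains a point at which
$$\mathcal J\ge\max(\mathcal J(\Sigma),\mathcal J(\Sigma'))+\epsilon.$$

Pairwise inequivalent detectors are $\epsilon$-separated, since a path between two of them meets both boundaries.

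Let $N_d(\epsilon,\lambda)$ be the supremum, over all laws of $(X,Y)$, of the size of an $\epsilon$-separated set. Let $S_d(\epsilon,\Lambda,\lambda)\le N_d(\epsilon,\lambda)$ be the corresponding supremum for pairwise inequivalent $(\epsilon,\Lambda)$-scale detectors.

### 1.3 Overview of this paper

For every $m$, [LR, Theorem 7.8] constructs one-dimensional data with $m$ scale detectors. Each detector explains its own part of $Y$, so the gap $\epsilon$ shrinks as $m$ grows. Nothing, however, prevents many vacua from explaining the *same* part of $Y$.

**Question.** At a fixed depth $\epsilon$, how many vacua can a single data distribution have?

For fixed $0<\epsilon<\frac12$ and small $\lambda$, we prove
$$
N_1(\epsilon,\lambda)\le C,\qquad c\,\lambda^{1-d}\le N_d(\epsilon,\lambda)\le C\lambda^{1-d}\log(1/\lambda)\quad(d\ge2),
$$
with constants depending only on $d$ and $\epsilon$. If $\frac14<\epsilon<\frac12$ and $\Lambda$ is fixed and large enough, then
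$$
S_d(\epsilon,\Lambda,\lambda)\asymp\lambda^{1-d}.
$$

1. Section 2 proves the main analytic estimate (Theorem 2.3). Up to a small error, increasing $\Sigma$ can raise $\mathcal J$ only by separating pairs of points that $\Sigma$ regarded as close.
2. Section 3 shows that $d$ randomly chosen close pairs determine a well up to bounded ambiguity, and deduces the upper bounds (Theorems 3.1 and 3.2).
3. Section 4 removes all dependence on $\lambda$ in dimension one (Theorem 4.1).
4. Section 5 proves the lower bound (Theorem 5.1), which also holds for Sobolev kernels.

### 1.4 Related work

Optimizing kernel criteria over linear maps goes back at least to Fukumizu, Bach and Jordan [FBJ]. For objectives of the present type, [CLLR] and [RLJ] study the recovery of features, and [LR2] studies a gradient flow. Multiple optima in the bandwidth are familiar for other criteria, such as the marginal likelihood [RW, Section 5.4].

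The closest work is [LR, Section 7]. Besides the examples above, it confines the scale detectors to a compact set, under moment and density bounds on $X$. We know of no earlier distribution-free count of vacua. Standard entropy estimates give $O(\lambda^{-d(d+1)})$, as explained in Section 5.4.

Several of our tools have precedents. Lemma 2.1 is a Gaussian analogue of the IMS localization formula [CFKS], and inclusions between Gaussian RKHSs are studied in [SHS]. Lemma 3.4 is a sample compression argument [LW], and our double counting is in the spirit of Clarkson and Shor [CS]. The exponent $d-1$ was suggested by the face counts of tropical linear spaces [Sp], although we use no result from that theory.

## 2 Localization in the Gaussian RKHS

**Notation.** Let $\mu$ be the law of $X$, and let $\rho$ be the probability measure $\rho(E)=\mathbb E[|Y|^2\mathbb 1_{X\in E}]$. We write $\mathbb B_\Sigma(x,r)$ for the closed $\Sigma$-ball.

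For $\Sigma\in Sym^2_+$,
$$
\|F\|_\Sigma^2=\int\frac{|\hat F|^2}{\hat K_\Sigma}\,d\omega,\qquad \hat K_\Sigma(\omega)=\frac{\pi^{d/2}}{\sqrt{\det\Sigma}}\,e^{-\pi^2|\omega|^2_{\Sigma^{-1}}}.
$$
In particular $\|F\|^2_{t\Sigma}\le t^{d/2}\|F\|_\Sigma^2$ for $t\ge1$. We also use the standard inequalities [Ar]
$$
\sup|F|\le\|F\|_\Sigma,\qquad\|gF\|_{\Sigma+A}\le\|g\|_A\|F\|_\Sigma\quad(A\ge0).\tag{1}
$$
By the Euler–Lagrange equation, the minimizer $F$ satisfies $\mathbb E|F(X)|^2+\lambda\|F\|_\Sigma^2=\mathbb E[Y\overline{F(X)}]$. Cauchy–Schwarz then gives
$$
\mathbb E|F(X)|^2+\lambda\|F\|^2_\Sigma\le1.\tag{2}
$$

### 2.1 A Gaussian partition of unity

Given $B\in Sym^2_+$, let $w$ be the probability density proportional to $e^{-4|x|_B^2}$, and put $\chi_z(x)=w(x-z)^{1/2}$.

**Lemma 2.1** (Localization). *For $\Sigma\in Sym_+^2$, $F\in\mathcal H_\Sigma$ and $(h_z)\in L^2(V;\mathcal H_\Sigma)$,*
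$$
\int\|\chi_zF\|^2_{\Sigma+B}\,dz=\frac{\det(\Sigma+B)}{\det\Sigma}\|F\|_\Sigma^2,\tag{3}
$$
$$
\Big\|\int\chi_zh_z\,dz\Big\|^2_{\Sigma+B}\le\int\|h_z\|^2_\Sigma\,dz.\tag{4}
$$

*Proof.* Completing the square gives $\int\chi_z(x)\chi_z(x')\,dz=K_B(x-x')$. Hence $x\mapsto(\chi_z(x)K_\Sigma(\cdot-x))_z$ is a feature map for $K_{\Sigma+B}$ with values in $L^2(V;\mathcal H_\Sigma)$. This proves (4).

The same identity gives $|\hat\chi_0|^2=\hat K_B$. By Plancherel in $z$, the left side of (3) is the integral of $|\hat F(\omega)|^2$ against
$$
\int\frac{\hat K_B(\xi)}{\hat K_{\Sigma+B}(\omega+\xi)}\,d\xi=\frac{\det(\Sigma+B)}{\det\Sigma}\cdot\frac1{\hat K_\Sigma(\omega)}.\tag{5}
$$
To verify (5), diagonalize $\Sigma$ and $B$ simultaneously. In one variable both sides equal $(\Sigma+B)(\pi\Sigma)^{-1/2}e^{\pi^2\omega^2/\Sigma}$. ∎

### 2.2 Cutting off the minimizer

Fix $0<\delta<1$. Define $\eta>0$ by $(1+2\eta)^d=1+\delta$, and write $\tilde\Sigma=(1+2\eta)\Sigma$. Using the minimizer at $\Sigma$ as a test function, we obtain
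$$
\mathcal J(t\Sigma)\le t^{d/2}\mathcal J(\Sigma)\le\mathcal J(\Sigma)+\delta,\qquad1\le t\le1+2\eta.\tag{6}
$$
Set $\kappa_0=2^{-d-6}\delta^2$, and call a set $Q$ *massive* if $\mu(Q)>\kappa_0\lambda$.

**Proposition 2.2.** *There is $R=R(d,\delta)\ge1$ with the following property. For every $\Sigma\in Sym^2_+$, there are a tiling of $V$ by congruent half-open $\Sigma$-cubes $Q$ of diameter $R$, and a Borel set $\Omega$, satisfying (a)–(c) below.*

*In (b) and (c), $F$ is the minimizer at $\Sigma$, the density $w$ is defined by $B=\eta\Sigma$, the functions $g_Q:V\to[0,1]$ are arbitrary Borel functions, and*
$$\phi=\sum_Q(w*\mathbb 1_Q)\,g_Q.$$

*(a) Each $x\in\Omega$ lies in a massive cube containing $\mathbb B_\Sigma(x,1)$.*

*(b) $\displaystyle\mathbb E|Y-(\phi F)(X)|^2\le\mathbb E|Y-F(X)|^2+\delta+\sum_Q\int_{Q\cap\Omega}(1-g_Q)\,d\rho$.*

*(c) If $A\ge0$ and $\|g_Q\|_A\le1$ for all $Q$, then $\|\phi F\|^2_{\tilde\Sigma+A}\le(1+\delta)\|F\|_\Sigma^2$.*

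*Proof.* Work in $\Sigma$-orthonormal coordinates. Choose $r=r(d,\delta)\ge1$ with $\int_{|x|\le r}w\ge1-\delta/4$, and take a grid of side $8dr/\delta$. Call $x$ *central* if its cube contains $\mathbb B_\Sigma(x,r)$.

Under a uniformly random translation of the grid, a given point is non-central with probability at most $\delta/4$. We may therefore fix a translate whose non-central points have $\rho$-mass at most $\delta/4$. Let $\Omega$ consist of the central points of the massive cubes. Then (a) holds.

Since $0\le\phi\le1$, convexity gives
$$|Y-\phi F|^2\le|Y-F|^2+(1-\phi)|Y|^2.$$
At a central point of $Q$ we have $1-\phi\le\delta/4+1-g_Q$. Thus the massive cubes increase the loss by at most $\delta/2$ plus the sum in (b).

On the remaining cubes we use $|Y-\phi F|^2\le|Y-F|^2+2|Y||F|$. By (1),
$$w(x-z)|F(x)|^2\le\|\chi_zF\|^2_{\Sigma+B}.$$
Integrate this over $z\in Q$, noting that $w*\mathbb 1_Q\ge2^{-d-1}$ on $Q$. Then (3) and (2) give
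$$
\sum_Q\sup_Q|F|^2\le2^{d+1}(1+\eta)^d\|F\|_\Sigma^2\le2^{d+2}/\lambda .
$$
By Cauchy–Schwarz, the non-massive cubes increase the loss by at most $2(2^{d+2}\kappa_0)^{1/2}=\delta/2$. This proves (b).

Finally $\phi F=\int\chi_z\cdot(g_{Q(z)}\chi_zF)\,dz$, where $Q(z)$ is the cube containing $z$. Applying (4), (1) and (3) in turn,
$$
\|\phi F\|^2_{\Sigma+2B+A}\le\int\|g_{Q(z)}\chi_zF\|^2_{\Sigma+B+A}\,dz\le(1+\eta)^d\|F\|_\Sigma^2 .
$$
This proves (c). ∎

### 2.3 The cost of increasing $\Sigma$

Fix a further radius $R_*\ge R$, and put $Q^*=Q+\mathbb B_\Sigma(0,R_*)$. The sets $Q^*$ overlap at most $C_*=C_*(d,R,R_*)$ times. Set $\kappa=\delta/(\kappa_0^{-1}+C_*)$, and call $Q$ *active* if
$$
\rho(Q)\ge\kappa\,(\lambda+\rho(Q^*)).\tag{7}
$$
Define a measure of mass at most one on pairs of points by
$$
\Pi_\Sigma=\sum_{Q\text{ active}}\frac{\rho|_Q\otimes\rho|_Q}{\rho(Q)} .
$$
Its density $p_\Sigma$ with respect to $\rho\otimes\rho$ satisfies
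$$
p_\Sigma(x,x')\le\frac{\kappa^{-1}}{\lambda+\rho(\mathbb B_\Sigma(x,R_*))}.\tag{8}
$$
Let $\nu_\Sigma$ be the image of $\Pi_\Sigma$ under $(x,x')\mapsto x'-x$. It is supported in $\mathbb B_\Sigma(0,R)$.

**Theorem 2.3.** *For every $\Sigma\in Sym^2_+$ and every $A\ge0$,*
$$
\mathcal J(\tilde\Sigma+A)\le\mathcal J(\Sigma)+2\delta+\frac12\int\min(1,|v|_A^2)\,d\nu_\Sigma(v).
$$

*Proof.* There are at most $(\kappa_0\lambda)^{-1}$ massive cubes. Hence those that are massive but inactive have total $\rho$-mass at most $\kappa(\kappa_0^{-1}+C_*)=\delta$.

Take $g_Q=0$ for inactive cubes. For active cubes take
$$g_Q(x)=\rho(Q)^{-1}\int_QK_A(x-x')\,d\rho(x').$$
This is an average of unit vectors of $\mathcal H_A$, so $\|g_Q\|_A\le1$. The sum in Proposition 2.2(b) is at most $\delta+\int(1-K_A)\,d\nu_\Sigma$, and $1-K_A(v)\le\min(1,|v|_A^2)$. Now use $\phi F$ as a test function, and apply (b), (c) and (2). ∎

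The estimate has no factor $\lambda^{-1}$, and $A$ may be arbitrarily large. Both points are essential below.

## 3 Landscape of vacua: upper bounds

**Theorem 3.1.** *For $d\ge1$ and $0<\epsilon<\frac12$,*
$$N_d(\epsilon,\lambda)\le C(d,\epsilon)\,\lambda^{1-d}\log(1+1/\lambda).$$

**Theorem 3.2.** *For $d\ge2$, $\frac14<\epsilon<\frac12$ and $\Lambda>1$,*
$$S_d(\epsilon,\Lambda,\lambda)\le C(d,\epsilon,\Lambda)\,\lambda^{1-d}.$$

### 3.1 Frames

For $\mathbf v=(v_1,\dots,v_d)\in V^d$, put
$$P(\mathbf v)=\sum_l[-1,1]v_l,\qquad P_j=\sum_{l\ne j}[-1,1]v_l.$$
For $b\ge1$, we call $\mathbf v$ a *$b$-frame* of $\Sigma$ if
$$
|v_j|_\Sigma\le bR\ \text{ for all }j,\qquad\nu_\Sigma(V\setminus P(\mathbf v))\le\delta .
$$
The vectors may be linearly dependent.

**Lemma 3.3** (A frame nearly determines the well). *Let $\delta\le\epsilon/4$. A given $\mathbf v$ is a $b$-frame of at most $C(d,\delta,b)$ members of an $\epsilon$-separated subset of $Sym^2_+$.*

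*Proof.* Let $T$ be the matrix with columns $v_j$. If $\mathbf v$ is a $b$-frame of $\Sigma$, the entries of $T^T\tilde\Sigma T$ are bounded by $2b^2R^2$. So if there are too many such members, two of them, say $\Sigma$ and $\Sigma'$, satisfy
$$\|T^TDT\|_{op}<\delta/d,\qquad D=\tilde\Sigma'-\tilde\Sigma.$$

Put $H=(TT^T+sI)^{-1}$ with $s>0$. By the polar decomposition of $T$,
$$\|H^{-1/2}DH^{-1/2}\|_{op}\to\|T^TDT\|_{op}\qquad(s\to0).$$
Hence $\pm D\le(\delta/d)H$ for small $s$. Moreover $T^THT\le I$, so $|v|_H^2\le d$ on $P(\mathbf v)$.

The form $S=\tilde\Sigma+(\delta/d)H$ therefore dominates both $\tilde\Sigma$ and $\tilde\Sigma'$. Both differences, as quadratic forms, are at most $2\delta$ on $P(\mathbf v)$. Consider the polygonal path
$$\Sigma\to\tilde\Sigma\to S\to\tilde\Sigma'\to\Sigma'.$$
Apply (6) on the outer segments and Theorem 2.3 on the inner ones. Along the whole path,
$$
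\mathcal J\le\max(\mathcal J(\Sigma),\mathcal J(\Sigma'))+2\delta+\tfrac12(2\delta+\delta).
$$
Since $7\delta/2<\epsilon$, this contradicts separation. ∎

**Lemma 3.4** (Random tuples are frames). *If $\nu_\Sigma(V)\le\delta$, the zero tuple is a $1$-frame of $\Sigma$. Otherwise the $1$-frames of $\Sigma$ have $\nu_\Sigma^{\otimes d}$-measure at least $c(d,\delta)>0$.*

*Proof.* The first claim is immediate. For the second, let $\bar\nu=\nu_\Sigma/\nu_\Sigma(V)$, and draw $n\ge d$ independent vectors from $\bar\nu$.

Choose among them a basis of their span with maximal volume, and add further samples if necessary to obtain a $d$-tuple $\mathbf v$. By Cramer's rule, $P(\mathbf v)$ contains all $n$ samples. A union bound over the $d$ chosen indices gives
$$
1\le\binom nd\int\bar\nu(P(\mathbf v))^{n-d}\,d\bar\nu^{\otimes d}\le\binom nd\Big(\bar\nu^{\otimes d}\{\text{$1$-frames}\}+(1-\delta)^{n-d}\Big).
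$$
Take $n$ with $\binom nd(1-\delta)^{n-d}\le\frac12$. The claim follows with $c=\frac12\delta^d\binom nd^{-1}$. ∎

These two lemmas and (8) already give a bound $C\lambda^{-d}$. The next lemma saves one power of $\lambda$. Fix a nonzero vector $e\in V$.

**Lemma 3.5.** *Let $P$ be a compact convex set with $P=-P$, let $\sigma$ be a probability measure on $V$, and put $W(v)=\sigma([-1,1]v+2P)$. Then for all $t>0$,*
$$
\int_{\mathbb Re+P}\frac{\mathbb 1_{W(v)\le t}}{\lambda+W(v)}\,d\sigma(v)\le\log(1+t/\lambda).
$$

*Proof.* On the cylinder $\mathbb Re+P$, define the height $h(v)=\min\{|s|:v\in se+P\}$. One of $\pm h(v)e$ lies in $v+P$. Therefore
$$\{h\le h(v)\}=[-1,1]h(v)e+P\subset[-1,1]v+2P,$$
and so $W(v)\ge\sigma\{h\le h(v)\}$.

It follows that, for each $u\ge0$, the part of the cylinder where $W\le u$ has $\sigma$-measure at most $u$. By the layer cake formula, the integral is at most
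$$\int_0^\infty\frac{\min(u,t)}{(\lambda+u)^{2}}\,du=\log(1+t/\lambda).\qquad∎$$

### 3.2 Proof of Theorem 3.1

Take a finite $\epsilon$-separated set. By continuity of $\mathcal J$, adding a small multiple of $I$ to each member gives an $\epsilon/2$-separated set. After renaming $\epsilon$, we may thus assume that the set lies in $Sym^2_+$.

Choose $\delta=\epsilon/4$ and $R_*=2dR$. By Lemma 3.3, the zero tuple frames only boundedly many members. Let $\Sigma_1,\dots,\Sigma_N$ be the others, and write $\rho_x(E)=\rho(x+E)$. Lemma 3.4 gives
$$
cN\le\int\Big[\sum_{i}\mathbb 1_{\{\mathbf v\text{ is a $1$-frame of }\Sigma_i\}}\prod_{j=1}^dp_{\Sigma_i}(x_j,x_j+v_j)\Big]\prod_{j=1}^dd\rho_{x_j}(v_j)\,d\rho(x_j).\tag{9}
$$

The images of $v_1,\dots,v_d$ in $V/\mathbb Re$ are linearly dependent. Dividing a relation by its largest coefficient, we find an index $j$ with $v_j\in\mathbb Re+P_j$. If $\mathbf v$ is a $1$-frame of $\Sigma_i$, then also
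$$[-1,1]v_j+2P_j\subset\mathbb B_{\Sigma_i}(0,R_*).$$
Use (8) for the $j$-th factor, and $p_{\Sigma_i}\le(\kappa\lambda)^{-1}$ for the others. By Lemma 3.3, the bracket in (9) is at most
$$
C\lambda^{1-d}\sum_{j=1}^d\frac{\mathbb 1_{\{v_j\in\mathbb Re+P_j\}}}{\lambda+\rho_{x_j}([-1,1]v_j+2P_j)} .
$$
In the $j$-th term, integrate first over $v_j$ and apply Lemma 3.5 with $t=1$. All the remaining measures are probability measures, so the theorem follows. ∎

### 3.3 Proof of Theorem 3.2

The logarithm arose because one vector may come from a much heavier cube than the others. When $\epsilon>\frac14$ we can avoid this.

Choose the parameters in the following order, noting that $R$ depends only on $d$ and $\delta$:
$$
\delta=\tfrac13(\epsilon-\tfrac14)\le\tfrac\epsilon4,\qquad a=(\delta/\Lambda)^{1/2},\qquad b=(R/a)^d,\qquad R_*=2dbR .
$$
Let $\Sigma$ be an $(\epsilon,\Lambda)$-scale detector. Lengths and determinants below refer to $\Sigma$.

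**Step 1: The measure $\nu_\Sigma$ avoids hyperplanes.** By (6) and the gap property, $\Lambda>1+2\eta$. For any unit covector $\omega$, the form $\tilde\Sigma+(\Lambda-1-2\eta)\,\omega\otimes\omega$ lies on $\partial\mathcal N(\Sigma,\Lambda)$. Theorem 2.3 gives
$$\int\min(1,\Lambda\langle\omega,v\rangle^2)\,d\nu_\Sigma\ge2\epsilon-4\delta=\tfrac12+2\delta.$$
Consequently
$$
\nu_\Sigma\{|\langle\omega,v\rangle|\ge a\}\ge\tfrac12+\delta.\tag{10}
$$

**Step 2: Splitting at the median.** Every active cube has $\rho(Q)\ge\kappa\lambda$, and by (10) their total mass exceeds $\frac12$. So there is a largest integer $k=k(\Sigma)\ge0$ such that the active cubes with $\rho(Q)<2^k\kappa\lambda$ have total mass at most $\frac12$.

Let $\Pi^+$ be the part of $\Pi_\Sigma$ coming from cubes with $\rho(Q)\ge2^k\kappa\lambda$. Let $\Pi^-$ be the part coming from cubes with $\rho(Q)<2^{k+1}\kappa\lambda$. Each omits mass at most $\frac12$. By (10), each gives mass at least $\delta$ to the differences at distance at least $a$ from any prescribed hyperplane through the origin.

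**Step 3: Choosing a frame.** For $j=1,\dots,d-1$, draw a difference $v_j$ from $\Pi^+$ at distance at least $a$ from $\operatorname{span}(e,v_1,\dots,v_{j-1})$. Then draw $v_d$ from $\Pi^-$ at distance at least $a$ from $\operatorname{span}(v_1,\dots,v_{d-1})$. Such tuples have product measure at least $\delta^d$.

Both $(e/|e|,v_1,\dots,v_{d-1})$ and $(v_1,\dots,v_d)$ have determinant at least $a^d$ in absolute value. By Cramer's rule and Hadamard's inequality, a vector of length at most $R$ has coefficients bounded by $b$ in either basis. Thus $b\mathbf v$ is a $b$-frame of $\Sigma$, and $v_d\in\mathbb Re+bP_d$.

**Step 4: Counting.** The density of $\Pi^+$ is at most $(2^k\kappa\lambda)^{-1}$. Put $W=\rho_{x_d}([-1,1]v_d+2bP_d)$, and let $Q$ be the cube containing $x_d$. For the tuples of Step 3, (7) gives
$$W\le\rho(Q^*)\le\rho(Q)/\kappa\le2^{k+1}\lambda.$$
So on these tuples, the density of $\Pi^-$ is at most $\kappa^{-1}\mathbb 1_{W\le2^{k+1}\lambda}/(\lambda+W)$.

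Suppose that $n_k$ pairwise inequivalent detectors have $k(\Sigma)=k$. Repeat the double counting (9), applying Lemma 3.3 to $b\mathbf v$ and Lemma 3.5 to $bP_d$. We obtain
$$
\delta^dn_k\le C(2^k\lambda)^{1-d}\log(1+2^{k+1}).
$$
Since $d\ge2$, the sum over $k\ge0$ is at most $C\lambda^{1-d}$. ∎

## 4 Vacua in dimension one

**Theorem 4.1.** *For $0<\epsilon<\frac12$, we have $N_1(\epsilon,\lambda)\le C(\epsilon)$ for all $\lambda$.*

In this section $d=1$, so $\Sigma$ is a number. The new ingredient is that a function which is smooth at a coarse scale is cheap to retain at a much finer scale, wherever the data remain heavy.

### 4.1 Heavy regions

**Lemma 4.2.** *Let $\Sigma'\ge4\Sigma>0$ and $M\ge1$. There is $\psi:\mathbb R\to[0,1]$ such that $\psi(x)\ge1-\delta$ whenever $\mu(\mathbb B_{\Sigma'}(x,1))\ge M\lambda$, and such that for all $G\in\mathcal H_\Sigma$,*
$$
\lambda\|\psi G\|^2_{\Sigma'}\le C(\delta)\Big(M^{-1}\mathbb E|G(X)|^2+(\Sigma/\Sigma')^{1/2}\lambda\|G\|_\Sigma^2\Big).
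$$

*Proof.* Rescale so that $\Sigma'=1$ and $\Sigma=s\le\frac14$. Use the partition of unity with $B=\frac14$, and choose $r$ with $\int_{-r}^rw\ge1-\delta$. Put
$$D_z=[z-r-1,z+r+1],\qquad Z=\{z:\mu(D_z)\ge M\lambda\},\qquad\psi=w*\mathbb 1_Z.$$
If $\mu([x-1,x+1])\ge M\lambda$, then $[x-r,x+r]\subset Z$. This gives the first assertion.

By (4), and since $\chi_0\in\mathcal H_{3/4}$,
$$
\|\psi G\|_1^2\le\int_Z\|\chi_zG\|^2_{3/4}\,dz\le C\int_Z|G(z)|^2dz+2\int\|\chi_z(G-G(z))\|^2_{3/4}\,dz .
$$
By translation invariance and Plancherel in $z$, the last integral equals $\int|\hat G|^2\Theta\,d\omega$, where
$$
\Theta(\omega)=\int\frac{|\hat\chi_0(\xi-\omega)-\hat\chi_0(\xi)|^2}{\hat K_{3/4}(\xi)}\,d\xi .
$$
Here $\hat\chi_0$ is a multiple of $e^{-2\pi^2\xi^2}$. The mean value theorem gives $\Theta\le C\omega^2$ for $|\omega|\le1$, and (5) gives $\Theta\le Ce^{2\pi^2\omega^2}$ everywhere. Since $s\le\frac14$,
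$$\omega^2+\Theta(\omega)\le C\omega^2e^{2\pi^2\omega^2}\le C\sqrt s/\hat K_s(\omega).$$
Hence both $\int|\hat G|^2\Theta$ and $\int|G'|^2$ are at most $C\sqrt s\,\|G\|_s^2$.

Finally, for $z\in Z$, compare $G(z)$ with $G(x)$ and average over $x\in D_z$ with respect to $\mu$:
$$
|G(z)|^2\le\frac2{M\lambda}\int_{D_z}|G|^2d\mu+4(r+1)\int_{D_z}|G'|^2dx .
$$
Integration over $z\in Z$ completes the proof. ∎

### 4.2 A bounded monotone quantity

Define the truncated local mass and its average by
$$
m(x,r)=\min\big(M+1,\ \lambda^{-1}\mu([x-r,x+r])\big),\qquad\Phi(r)=\int m(x,r)\,d\rho(x).
$$
The function $\Phi$ is nondecreasing and takes values in $[0,M+1]$.

**Proposition 4.3.** *There are $M$ and $L$, depending only on $\delta$, such that whenever $\Sigma'\ge L\Sigma>0$,*
$$
\mathcal J(\Sigma')\le\mathcal J(\Sigma)+2\delta+\frac1{2\kappa_0}\Big(\Phi\big(R/\sqrt\Sigma\big)-\Phi\big(\sqrt{\delta/\Sigma'}\big)\Big).
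$$

*Proof.* Take $L\ge8$ and put $A=\Sigma'-\tilde\Sigma$. Let $\psi$ be given by Lemma 4.2 for the pair $\tilde\Sigma,\Sigma'$. Call a cube *heavy* if $\mu(Q)>(M+1)\lambda$. In Proposition 2.2, choose
$$
g_Q=\begin{cases}\psi&\text{if $Q$ is heavy},\\ \mu(Q)^{-1}\int_QK_A(\cdot-x')\,d\mu(x')&\text{if $Q$ is massive but not heavy},\\0&\text{otherwise}.\end{cases}
$$

Write $\phi F=F_1+\psi G$, where $G=\sum_{Q\text{ heavy}}(w*\mathbb 1_Q)F$. Apply Proposition 2.2(c) to $F_1$ with the form $A$, and to $G$ with the zero form. It shows that $\|F_1\|^2_{\Sigma'}$ and $\|G\|^2_{\tilde\Sigma}$ are both at most $(1+\delta)\|F\|^2_\Sigma$. Also $|G|\le|F|$.

By (2) and Lemma 4.2, it follows that $\lambda\|\psi G\|^2_{\Sigma'}\le C(\delta)(M^{-1}+L^{-1/2})$. We can therefore fix $M$ and $L$ so that
$$
\lambda\|\phi F\|^2_{\Sigma'}\le\lambda\|F\|^2_\Sigma+2\delta.\tag{11}
$$

Put $\Delta(x)=m(x,R/\sqrt\Sigma)-m(x,\sqrt{\delta/\Sigma'})\ge0$. We claim that
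$$1-g_Q(x)\le\delta+\Delta(x)/\kappa_0\qquad(x\in Q\cap\Omega).$$
Let $D=\mathbb B_{\Sigma'}(x,\sqrt\delta)$. By Proposition 2.2(a), $D\subset Q\subset\mathbb B_\Sigma(x,R)$. There are two cases.

- If $Q$ is heavy, then either $\mu(D)\ge M\lambda$ and so $\psi(x)\ge1-\delta$, or else $\Delta(x)\ge1$.
- If $Q$ is not heavy, then $\mu(Q\setminus D)\le\lambda\Delta(x)$ and $\mu(Q)>\kappa_0\lambda$, while $K_A(x-x')\ge1-\delta$ for $x'\in D$.

The claim holds in both cases. Combining it with Proposition 2.2(b) and (11) proves the proposition. ∎

*Proof of Theorem 4.1.* Take a finite $\epsilon$-separated set and discard $0$ if it is present. At the cost of a factor $\lceil1/\epsilon\rceil$, pass to a subset $\Sigma_1<\dots<\Sigma_N$ whose values of $\mathcal J$ differ by at most $\epsilon/2$.

By separation, there are $S_i\in(\Sigma_i,\Sigma_{i+1})$ with $\mathcal J(S_i)\ge\mathcal J(\Sigma_j)+\epsilon/2$ for all $j$. Take $\delta=\epsilon/8$. Then (6) forces $\Sigma_{i+1}>S_i>(1+2\eta)\Sigma_i$.

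Choose an integer $n$ with $(1+2\eta)^n\ge\max(L,R^2/\delta)$. For $i+2n+1\le N$, we have
$$S_{i+n}\ge L\Sigma_i,\qquad\Sigma_{i+2n+1}\ge(R^2/\delta)S_{i+n}.$$
Apply Proposition 4.3 to the pair $\Sigma_i,S_{i+n}$. By monotonicity of $\Phi$,
$$
\Phi\big(R/\sqrt{\Sigma_i}\big)-\Phi\big(R/\sqrt{\Sigma_{i+2n+1}}\big)\ge\kappa_0\epsilon/2 .
$$
Since $0\le\Phi\le M+1$, telescoping bounds $N$ in terms of $\epsilon$ alone. ∎

## 5 Landscape of vacua: arithmetic examples

In this section we allow any rotationally invariant kernel $K$ with positive integrable Fourier transform, $K(0)=1$ and $|K(x)|\le C(1+|x|)^{-d-1}$. We put $K_\Sigma(x)=K(\Sigma^{1/2}x)$. This includes the Gaussian and all Sobolev kernels.

**Theorem 5.1.** *Let $d\ge2$ and $0<\epsilon<\frac12$. For every sufficiently large $\Lambda$ there is $c>0$ such that, for all sufficiently small $\lambda$, some $(X,Y)$ has at least $c\lambda^{1-d}$ pairwise inequivalent $(\epsilon,\Lambda)$-scale detectors.*

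*One can take $Y$ to be a real bounded function of $X$, with $X$ either uniform on $O(1/\lambda)$ points or having a smooth compactly supported density.*

We construct one well and repeat its data periodically. The linear symmetries of the periodic pattern then replicate the well. Put $\delta=\frac14(\frac12-\epsilon)$.

### 5.1 A single well

Let $X\sim N(0,I)$ and $Y=c_t\cos(t|X|^2)$, where the normalizing constant $c_t$ tends to $\sqrt2$ as $t\to\infty$. The conditional mean of $Y$ given the orthogonal projection of $X$ to any hyperplane is bounded by $c_t(1+4t^2)^{-1/4}$. We can therefore fix $t$ so that $\mathcal J>\frac12-\delta$ at all degenerate forms, for every ridge parameter.

Since $\hat K>0$, the space $\mathcal H_I$ is dense in $L^2(\mu)$. Fix $\lambda_0$ with $\mathcal J(I;\lambda_0)<\delta$. By [LR, Corollary 6.2] and Cauchy–Schwarz,
$$
\mathcal J(\Sigma;\lambda_0)\ge\tfrac12-\tfrac1{2\lambda_0}\mathbb E[K_\Sigma(X-X')^2]^{1/2},
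$$
where $X'$ is an independent copy of $X$. The right side tends to $\frac12$ as $\|\Sigma\|\to\infty$.

Hence $\{\mathcal J\le\frac12-\delta\}$ is a compact subset of $Sym^2_+$. It lies in the interior $\mathcal U$ of $\mathcal N(I,\Lambda_0)$ for some $\Lambda_0$. Fix any $\Lambda\ge\Lambda_0^2$, and put $\mathcal C=\mathcal N(I,\Lambda_0\Lambda)$.

Empirical landscapes converge almost surely to $\mathcal J$, uniformly on compact sets [LR, Proposition 2.12]. Take a large sample, normalize its labels and perturb its points slightly. We obtain distinct points $a_1,\dots,a_n\in\ell^{-1}\mathbb Z^d$, for some positive integer $\ell$, and real labels with $n^{-1}\sum y_j^2=1$, whose landscape $\mathcal J_0$ satisfies
$$
\mathcal J_0(I;\lambda_0)<\delta,\qquad\mathcal J_0(\cdot\,;\lambda_0)>\tfrac12-\delta\ \text{ on }\mathcal C\setminus\mathcal U.\tag{12}
$$

### 5.2 Replication

Let $q$ be a large integer and put $k=\lfloor(\lambda_0/\lambda)^{1/d}\rfloor$. From now on, $X$ is uniform on the $N=nk^d$ distinct points
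$$a_j+qz,\qquad 1\le j\le n,\quad z\in\{1,\dots,k\}^d,$$
and $Y=y_j$ at $a_j+qz$.

Let $\Gamma=\{\gamma\in SL_d(\mathbb Z):\gamma\equiv I\bmod\ell q\}$. For $\gamma\in\Gamma$, define $\Sigma^\gamma$ by $|x|_{\Sigma^\gamma}=|\gamma^{-1}x|_\Sigma$.

**Lemma 5.2.** *There are $q$ and $c_0>0$, independent of $\lambda$, such that for all small $\lambda$,*
$$
\sup_{\Sigma\in\mathcal C}|\mathcal J(\Sigma^\gamma;\lambda)-\mathcal J_0(\Sigma;\lambda_0)|<\delta\qquad\text{whenever }\gamma\in\Gamma,\ \|\gamma\|\le c_0k .
$$

*Proof.* Put $\lambda'=k^d\lambda$, so that $\lambda'\to\lambda_0$ as $\lambda\to0$. Let $\mathbf K$ be the Gram matrix of the data at $\Sigma^\gamma$, and let $\mathbf y$ be the vector of labels. The representer theorem gives
$$
\mathcal J(\Sigma^\gamma;\lambda)=\frac1{2N}\,\mathbf y^T\Big(I+\frac{\mathbf K}{n\lambda'}\Big)^{-1}\mathbf y.\tag{13}
$$

The congruence condition implies $\gamma a_j=a_j+qt_j$ with $t_j\in\mathbb Z^d$ and $|t_j|_\infty\le C\|\gamma\|$. We can therefore partition the data by intersecting them with the blocks
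$$\{\gamma a_j+qz:1\le j\le n\},\qquad z\in\mathbb Z^d.$$
The Gram entry between $\gamma a_j+qz$ and $\gamma a_l+qz'$ is
$$K_\Sigma(a_j-a_l+q\gamma^{-1}(z-z')).$$

Since $\gamma^{-1}$ permutes $\mathbb Z^d\setminus\{0\}$, the off-block part of $\mathbf K$ has absolute row sums at most
$$
\max_j\sum_l\sum_{z\ne0}|K_\Sigma(a_j-a_l+qz)| .
$$
This tends to zero as $q\to\infty$, uniformly on $\mathcal C$. Both $\mathbf K$ and its block diagonal part are positive semi-definite. By Schur's test and the resolvent identity, we can fix $q$ so that deleting the off-block part changes (13) by at most $\delta/4$, provided $\lambda'\ge\lambda_0/2$.

At least $(k-2C\|\gamma\|)^d$ blocks lie entirely in the data set. For small $c_0$, these complete blocks contain a fraction $\vartheta\ge1-\delta$ of the points, and the same fraction of $\sum\mathbf y_i^2$. In the block diagonal version of (13) they contribute exactly $\vartheta\mathcal J_0(\Sigma;\lambda')$. The incomplete blocks contribute between $0$ and $(1-\vartheta)/2$.

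The total is thus within $\delta/2$ of $\mathcal J_0(\Sigma;\lambda')$. For small $\lambda$, the latter differs from $\mathcal J_0(\Sigma;\lambda_0)$ by less than $\delta/4$, uniformly on $\mathcal C$. ∎

The lemma persists if we replace $X$ by $X+sU$ and keep $Y$, where $U$ is independent with a smooth compactly supported density and $s$ is small. Indeed, only finitely many compact sets of forms $S$ are involved. For $\|F\|_S^2\le1/\lambda$, we have
$$|F(X+sU)-F(X)|^2\le2(1-K_S(sU))/\lambda,$$
which tends to zero uniformly on these sets. For small $s$ the bumps are disjoint, so $Y$ remains a function of the input.

### 5.3 Proof of Theorem 5.1

For each $\gamma$ in Lemma 5.2, let $\Sigma_\gamma$ minimize $\Sigma\mapsto\mathcal J(\Sigma^\gamma;\lambda)$ over $\mathcal C$. By (12), the minimum is less than $2\delta$, while the function exceeds $\frac12-2\delta$ on $\mathcal C\setminus\mathcal U$. Hence $\Sigma_\gamma\in\mathcal U$, and
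$$\mathcal U\subset\mathcal N(\Sigma_\gamma,\Lambda)\subset\mathcal C.$$
As $\mathcal U$ is open, it misses the boundary of $\mathcal N(\Sigma_\gamma,\Lambda)$. The gap on that boundary is therefore at least $\frac12-4\delta=\epsilon$. The action of $\gamma$ preserves the order on forms, so $(\Sigma_\gamma)^\gamma$ is an $(\epsilon,\Lambda)$-scale detector.

If the detectors attached to $\gamma$ and $\gamma'$ are equivalent, then $\|\gamma^{-1}\gamma'\|_{op}^2\le\Lambda_0^2\Lambda$. For given $\gamma$, this leaves boundedly many $\gamma'$. So a fixed proportion of the detectors can be chosen pairwise inequivalent.

Duke, Rudnick and Sarnak [DRS, Example 1.6] proved that, for the Hilbert–Schmidt norm,
$$
\#\{\gamma\in SL_d(\mathbb Z):\|\gamma\|\le T\}\sim c_dT^{d(d-1)},\qquad c_d>0 .
$$
Since $\Gamma$ has finite index, one of its cosets contains a fixed proportion of these matrices. Multiplying by the inverse of a fixed representative of that coset changes norms by a bounded factor. Thus $\Gamma$ has at least $ck^{d(d-1)}$ elements of norm at most $c_0k$. Since $k^d\asymp1/\lambda$, the theorem follows. ∎

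### 5.4 Discussions

1. In the examples of [LR], distinct scale detectors reflect distinct clusters. In Theorem 5.1 each detector explains most of $Y$, and their determinants are all comparable. They correspond to different bases of one lattice. So in dimension $d\ge2$, a large number of significant vacua need not indicate a large number of components in the data.

2. For $d\ge2$, a factor $\log(1/\lambda)$ remains between our bounds for $N_d$, and between those for $S_d$ when $\epsilon\le\frac14$. We do not know whether it can be removed.

3. The upper bounds use the Gaussian identity $K_{\Sigma+A}=K_\Sigma K_A$. For other decreasing radial kernels we only have the following cruder argument. By [LR, Proposition 2.8],
$$|\mathcal J(\Sigma)-\mathcal J(\Sigma')|\le(2\lambda)^{-1}\|K_\Sigma-K_{\Sigma'}\|_{L^2},$$
where the norm refers to the law of $X-X'$. Each value $K_\Sigma(v)$ is monotone along a segment of forms, so $\epsilon$-separated forms have kernels at $L^1$-distance at least $(2\epsilon\lambda)^2$. These kernels form a $[0,1]$-valued class of pseudo-dimension at most $D=d(d+1)/2$. Its $L^1$ packing number at scale $t$ is $O_D(t^{-D})$ [Ha]. This gives at most $C(\epsilon\lambda)^{-d(d+1)}$ wells, and we leave the exact exponent for Sobolev kernels open.
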